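# STRONG CONVERGENCE OF THE DOUBLE BACKWARD METHOD FOR ODD MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm convergence of the double backward method is studied for two odd maximal monotone operators whose resolvents have indices $\lambda_n$ and $\mu_n$. Under monotonicity and regular variation assumptions on the indices, with $\mu_n/\lambda_n\to1$, we prove that the iterates converge in norm if $\sum_n\lambda_n^2(1+\sum_{k\le n}|\lambda_k-\mu_k|)^{-2}=\infty$. Among such nonsummable indices, the condition is also necessary for convergence on all odd problems in two cases: summable differences, and a two-parameter family of power indices. Moreover, for every $\{\lambda_n\}\in\ell^2\setminus\ell^1$ we construct odd operators with a maximal and strongly monotone sum for which even the averages fail to converge in norm.

2010 *Mathematics Subject Classification.* 47H05, 47J25, 65K05.

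*Key words and phrases.* Maximal monotone operator, odd operator, double backward method, strong convergence, ergodic convergence.

## 1. Introduction

A basic problem in the theory of monotone operators is to solve the inclusion

$$0\in(A+B)x,\tag{1.1}$$

where $A$ and $B$ are maximal monotone in a Hilbert space $H$ and are accessible through their resolvents $J_A^\lambda$ and $J_B^\mu$. The double backward method applies the resolvents in turn:

$$x^n=J_B^{\mu_n}J_A^{\lambda_n}x^{n-1},\quad n\ge1.\tag{1.2}$$

The indices are positive, and we always assume $\{\lambda_n\}\notin\ell^1$. Along with the iterates one considers the averages

$$z^n=\frac1{s_n}\sum_{k=1}^n\lambda_kx^k,\qquad s_n=\sum_{k=1}^n\lambda_k.\tag{1.3}$$

Suppose that $A+B$ is maximal monotone and that the solution set $S$ of (1.1) is nonempty. Passty [14] proved weak convergence of $\{z^n\}$ for equal, square summable indices. Altwaijry, Chebbi and Xu [1] extended this to distinct indices satisfying

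$$\{\lambda_n\},\{\mu_n\}\in\ell^2\setminus\ell^1,\qquad\{\lambda_n-\mu_n\}\in\ell^1.\tag{1.4}$$

They also obtained norm convergence when $B$ is strongly monotone or $S$ has an interior point.

For a single operator there is a third classical source of norm convergence, namely oddness, which includes linearity. Baillon [2] treated odd semigroups. Brezis and Lions [10] proved that if $A$ is odd and $B=0$, then $\{z^n\}$ converges in norm, and so does $\{x^n\}$ when $\{\lambda_n\}\notin\ell^2$. For two odd operators and constant indices, norm convergence follows from Baillon, Bruck and Reich [3]. Without symmetry it fails, by Hundal's example [11], and Bauschke and Tung [4, 5] recently showed that it can fail for Cesàro means too. The usual remedy is to modify the iteration, as in [8].

We ask for which indices the unmodified method (1.2) converges in norm for all pairs of odd operators. To our knowledge this question has not been considered. Our answer involves both series that occur in (1.4). Put $D_n=1+\sum_{k=1}^n|\lambda_k-\mu_k|$. Assume that $\{\lambda_n\}$ is nonincreasing, that $\mu_n/\lambda_n$ tends monotonically to $1$, and that $\{\lambda_n\}$ and $\{D_n\}$ are regularly varying. We prove that $\{x^n\}$ converges in norm provided

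$$\sum_{n=1}^\infty\frac{\lambda_n^2}{D_n^2}=\infty.\tag{1.5}$$

We show that (1.5) is also necessary, even for the averages, when $\{\lambda_n-\mu_n\}\in\ell^1$, and when

$$\lambda_n=n^{-\alpha},\qquad\mu_n=\lambda_n(1+n^{-\gamma}),\qquad0\le\alpha\le1,\quad\gamma>0.\tag{1.6}$$

For the family (1.6), the exact region of norm convergence is $\alpha\le1/2\le\gamma$ with the corner $\alpha=\gamma=1/2$ removed.

Two consequences have no counterpart for one operator. First, the strong ergodic theorem of Brezis and Lions fails for *every* choice of indices satisfying (1.4), even if $A+B$ is maximal and strongly monotone. We show that it is restored by a constraint qualification, or by linearity together with maximality of the sum. Second, distinct indices alone can destroy norm convergence: $\lambda_n=1$ and $\mu_n=1+n^{-1/3}$ fail for a pair of compact skew-adjoint operators.

## 2. Preliminaries

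Let $H$ be a real Hilbert space. We write $\mathrm{dom}(A)$ and $\mathrm{gph}(A)$ for the domain and graph of an operator $A$, and $J_A^\lambda=(I+\lambda A)^{-1}$. By Minty's theorem, the resolvents $J_A^1$ of maximal monotone operators are exactly the firmly nonexpansive self-maps of $H$. The normal cone $N_E$ of a closed subspace $E$ has graph $E\times E^\perp$, and all its resolvents equal the projection $P_E$. The letter $M$ denotes constants that may change from line to line.

**Definition 2.1.** The operator $A$ is *odd* if $\mathrm{gph}(A)=-\mathrm{gph}(A)$.

If $A$ is odd and monotone, comparison of $(u,a)$ with $\pm(u',a')$ gives

$$|\langle a,u'\rangle+\langle a',u\rangle|\le\langle a,u\rangle+\langle a',u'\rangle,\qquad a\in Au,\ a'\in Au'.\tag{2.1}$$

In particular $\langle a,u\rangle\ge0$, so $0\in A0$ if $A$ is maximal.

**Lemma 2.2.** *Every monotone set $\Gamma\subset H\times H$ with $\Gamma=-\Gamma$ lies in the graph of an odd maximal monotone operator.*

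*Proof.* Let $J$ be the resolvent at level $1$ of a maximal monotone extension of $\Gamma$. The map $x\mapsto\frac12(Jx-J(-x))$ is odd and firmly nonexpansive, and it sends $u+a$ to $u$ for $(u,a)\in\Gamma$. Apply Minty's theorem. □

The first assertion of the next lemma is in [9, Chapter III], and the second is Baillon's theorem [2].

**Lemma 2.3.** *Let $C$ be odd and maximal monotone, and let $c_0\in Cu_0$. There is a Lipschitz function $u:[0,\infty)\to H$ such that $u(0)=u_0$, $\|u(t)\|\le\|u_0\|$, and almost everywhere $-\dot u(t)\in Cu(t)$ and $\|\dot u(t)\|\le\|c_0\|$. Moreover, $T^{-1}\int_0^Tu$ converges in norm as $T\to\infty$.*

A positive measurable function $f$ is *regularly varying* of index $p$ if $f(ct)/f(t)\to c^p$ as $t\to\infty$ for every $c>0$. A sequence $\{\theta_n\}$ is regularly varying if $t\mapsto\theta_{\lceil t\rceil}$ is. We use the following facts from [7, Chapter 1]. The class is closed under sums, products and quotients, and under compositions in which the inner function tends to infinity. If $f$ is locally integrable on $[0,\infty)$ and has index $p\ge-1$, then $\int_0^tf$ has index $p+1$. If $p>-1$, the inverse of this primitive is regularly varying as well.

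## 3. The Double Backward Method for Odd Operators

We first recall the result of Altwaijry, Chebbi and Xu [1, Theorem 3.4].

**Theorem 3.1.** *If $A$, $B$ and $A+B$ are maximal monotone, $S\ne\emptyset$ and (1.4) holds, then $\{z^n\}$ converges weakly to a point of $S$.*

For the rest of this section, $A$ and $B$ are odd and maximal monotone. Put

$$y^n=J_A^{\lambda_n}x^{n-1},\qquad a^n=\frac{x^{n-1}-y^n}{\lambda_n}\in Ay^n,\qquad b^n=\frac{y^n-x^n}{\mu_n}\in Bx^n.$$

Then

$$\|x^{n-1}\|^2-\|x^n\|^2=\lambda_n^2\|a^n\|^2+\mu_n^2\|b^n\|^2+2\lambda_n\langle a^n,y^n\rangle+2\mu_n\langle b^n,x^n\rangle.\tag{3.1}$$

All terms on the right are nonnegative. Hence $\|x^n\|$ is nonincreasing and $\sum\|x^n-x^{n-1}\|^2<\infty$. Set

$$\rho_n=\mu_n/\lambda_n,\qquad g_n=\|a^n\|+\|b^n\|,\qquad\eta_n=\langle a^n,y^n\rangle+\langle b^n,x^n\rangle.$$

Let $x(t)$ be the piecewise affine function with $x(s_n)=x^n$, where $s_0=0$. Let $\lambda(t),\rho(t),g(t),\eta(t),D(t)$ be the step functions equal to $\lambda_n,\rho_n,g_n,\eta_n,D_n$ on $(s_{n-1},s_n]$. Inside this interval, $\dot x=-a^n-\rho_nb^n$.

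As in [2, 3], we compare the trajectory with its translates. The following lemma measures the error caused by the splitting and by the varying indices.

**Lemma 3.2.** *Suppose $\{\lambda_n\}$ is nonincreasing and $\rho_n\to1$. For $L>0$ put*

$$\Phi(L)=\int_L^\infty\Big[\lambda(\tau-L)g(\tau)^2+|\rho(\tau-L)-\rho(\tau)|\,g(\tau)\Big]d\tau.$$

*There are a constant $M$ and a function $\psi$ with $\lim_{t\to\infty}\psi(t)=0$ such that, for all $L>0$ and $T\ge t\ge0$,*

$$\|x(t)-x(t+L)\|^2\le\|x(T)-x(T+L)\|^2+\psi(t)+M\Phi(L).\tag{3.2}$$

*Proof.* Since $\rho_n$ is bounded away from zero, (3.1) gives

$$\int_0^\infty(\eta+\lambda g^2)<\infty.\tag{3.3}$$

Let $\tau\in(s_{m-1},s_m)$ and $\tau+L\in(s_{n-1},s_n)$, so that $m\le n$. Then

$$\begin{aligned}-\frac d{d\tau}\langle x(\tau),x(\tau+L)\rangle={}&\big[\langle a^m,x(\tau+L)\rangle+\langle a^n,x(\tau)\rangle\big]\\&+\rho_m\big[\langle b^m,x(\tau+L)\rangle+\langle b^n,x(\tau)\rangle\big]\\&+(\rho_n-\rho_m)\langle b^n,x(\tau)\rangle.\end{aligned}$$

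The point $x(\tau)$ is within $M\lambda_mg_m$ of both $y^m$ and $x^m$. The point $x(\tau+L)$ is within $M\lambda_ng_n\le M\lambda_mg_n$ of both $y^n$ and $x^n$. Replace these two points by $y^m,y^n$ in the first bracket and by $x^m,x^n$ in the second, and apply (2.1). The replacement costs at most $M\lambda_mg_mg_n$, so the derivative has absolute value at most

$$M\big(\eta_m+\eta_n+\lambda_mg_m^2+\lambda_mg_n^2+|\rho_m-\rho_n|g_n\big).$$

Integration yields

$$|\langle x(t),x(t+L)\rangle-\langle x(T),x(T+L)\rangle|\le M\int_t^\infty(\eta+\lambda g^2)+M\Phi(L).$$

Since $\|x(t)\|$ converges as $t\to\infty$, (3.2) follows on expanding the squares. □

We can now prove the main convergence result. It does not require maximality of $A+B$.

**Theorem 3.3.** *Let $A$ and $B$ be odd and maximal monotone. Assume that*

(i) *$\{\lambda_n\}$ is nonincreasing, and $\{\mu_n/\lambda_n\}$ is monotone with limit $1$;*

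(ii) *$\{\lambda_n\}$ and $\{D_n\}$ are regularly varying.*

*If (1.5) holds, then $\{x^n\}$ converges in norm to a common zero of $A$ and $B$.*

*Proof.* The main task is to find $L_k\to\infty$ with $\Phi(L_k)\to0$.

Put $\Lambda(t)=\int_0^t\lambda$ and $W=\Lambda+D^2$. By (1.5), $\sum\lambda_n^2=\infty$. Thus $\{\lambda_n\}$ has index at least $-1/2$, and $\Lambda(t)\to\infty$. The facts in Section 2 show that $\lambda(t)$, $D(t)$, $\Lambda(t)$ and $W(t)$ are regularly varying. In particular, $\lambda(t)\le M\lambda(2t)$ and $W(2t)\le MW(t)$.

We claim that $\int_0^\infty\lambda/W=\infty$. If $\Lambda\le D^2$ eventually, this follows from (1.5). Otherwise $W(t)\le2\Lambda(t)$ for arbitrarily large $t$. As $W$ is nondecreasing, for such $t$ we have

$$\int_{t_0}^t\frac\lambda W\ge\frac{\Lambda(t)-\Lambda(t_0)}{2\Lambda(t)}.$$

Every tail of the integral is then at least $1/2$, which proves the claim.

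For $i,j\ge0$ define

$$v_j=\frac{2^j\lambda(2^j)}{W(2^j)},\qquad G_j=\Big(\frac{W(2^j)}{2^j}\int_{2^j}^{2^{j+1}}g^2\Big)^{1/2},\qquad\widehat G_i=\sum_{j\ge i}2^{(i-j)/2}G_j.$$

The claim gives $\sum v_j=\infty$, and (3.3) gives $\sum v_jG_j^2<\infty$. By regular variation $v_{j+1}/v_j$ has a limit, which must be at least $1$. Hence $v_i\le M2^{(j-i)/4}v_j$ for $i\le j$. By the Cauchy-Schwarz inequality,

$$\sum_iv_i\widehat G_i^2\le M\sum_i\sum_{j\ge i}2^{(i-j)/2}v_iG_j^2\le M\sum_jv_jG_j^2<\infty.$$

Consequently,

$$\liminf_{i\to\infty}\widehat G_i=0.\tag{3.4}$$

The function $\varepsilon=|\rho-1|$ is nonincreasing, and

$$|\rho(\tau-L)-\rho(\tau)|=\varepsilon(\tau-L)-\varepsilon(\tau),\qquad t\varepsilon(t)\le\int_0^t\varepsilon\le D(t).\tag{3.5}$$

Let $R=2^i$ and $L\in[R,2R]$. Write $\Phi(L)=\Phi_1(L)+\Phi_2(L)$, the two parts corresponding to $\tau\le4R$ and $\tau>4R$. Fubini's theorem and (3.5) give

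$$\frac1R\int_R^{2R}\Phi_1(L)\,dL\le\frac1R\int_R^{4R}\big[\Lambda(4R)g^2+D(4R)g\big]\le M(\widehat G_i^2+\widehat G_i).\tag{3.6}$$

For $\tau>4R$ we have $\tau-L\ge\tau/2$, so $\lambda(\tau-L)\le M\lambda(\tau)$. For $j\ge i+2$, (3.5) also gives

$$\int_{2^j}^\infty\big(\varepsilon(\tau-L)-\varepsilon(\tau)\big)^2d\tau\le\varepsilon(2^{j-1})\int_{2^j-L}^{2^j}\varepsilon\le L\,\varepsilon(2^{j-1})^2\le2^{i+3-2j}W(2^j).$$

Applying the Cauchy-Schwarz inequality on each $[2^j,2^{j+1}]$, we get

$$\Phi_2(L)\le M\int_{4R}^\infty\lambda g^2+M\widehat G_i.\tag{3.7}$$

Relations (3.3), (3.4), (3.6) and (3.7) provide $L_k\to\infty$ with $\Phi(L_k)\to0$.

Since $W\ge1$, the mean of $g$ over $[2^j,2^{j+1}]$ is at most $G_j$. Thus (3.4) implies

$$\liminf_{T\to\infty}\int_T^{T+L}g=0\quad\text{for every }L>0.\tag{3.8}$$

As $\|\dot x\|\le Mg$, Lemma 3.2 now yields

$$\|x(t)-x(t+L_k)\|^2\le\psi(t)+M\Phi(L_k).$$

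On the other hand,

$$\|x(t+L_k)-x(L_k)\|^2\le Mt\int_{L_k}^{L_k+t}g^2\le\frac{Mt}{\lambda(t)}\Phi(L_k).$$

Therefore $\limsup_k\|x(t)-x(L_k)\|^2\le\psi(t)$ for each $t>0$. It follows that $\{x(L_k)\}$ is a Cauchy sequence and that $x(t)$ converges to its limit $x^*$. By (3.1), $y^n\to x^*$ too. By (3.8), $(a^n,b^n)\to(0,0)$ along a subsequence. The graphs are closed, so $0\in Ax^*\cap Bx^*$. □

Indices satisfying (1.4) never satisfy (1.5). For them we obtain norm convergence of the averages under a further condition on the operators. The idea of comparing a product of resolvents with the semigroup goes back to Passty [15].

**Theorem 3.4.** *Let $A$ and $B$ be odd and maximal monotone, let $C=A+B$ be maximal monotone, and assume (1.4). Then $\{z^n\}$ converges in norm to a point of $S$ in each of the following cases:*

(i) *$0\in\mathrm{int}(\mathrm{dom}(A)-\mathrm{dom}(B))$;*

(ii) *$\mathrm{gph}(A)$ and $\mathrm{gph}(B)$ are linear subspaces.*

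*Proof.* Put $R=\|x^0\|$ and $\mathcal G=\{(u,c)\in\mathrm{gph}(C):\|u\|,\|c\|\le R\}$. We first show that each $(u,c)\in\mathcal G$ has a decomposition

$$c=a+b,\qquad a\in Au,\quad b\in Bu,\quad\|a\|+\|b\|\le M.\tag{3.9}$$

In case (i), fix $a_1\in Au_1$ and $b_2\in Bu_2$. By monotonicity, every decomposition satisfies

$$\langle a,u_1-u_2\rangle\le\langle a_1,u_1-u\rangle+\langle b_2-c,u_2-u\rangle.$$

The right side is bounded on $\mathcal G$, and the vectors $u_1-u_2$ fill a neighborhood of $0$. The uniform boundedness principle gives (3.9). In case (ii), apply the open mapping theorem to $(u,a,b)\mapsto(u,a+b)$. It maps the closed subspace $\{(u,a,b):a\in Au,\ b\in Bu\}$ onto the closed subspace $\mathrm{gph}(C)$.

Inequality (3.14) of [1], which holds for all $a\in Au$ and $b\in Bu$, reads

$$\|x^n-u\|^2-\|x^{n-1}-u\|^2+2\lambda_n\langle c,x^n-u\rangle\le\lambda_n^2\|a\|^2+2(\lambda_n-\mu_n)\langle b,x^n-u\rangle.$$

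For $t\in(s_{n-1},s_n)$, the left side differs from $2\lambda_n\langle\dot x(t)+c,x(t)-u\rangle$ by at most

$$\|x^n-x^{n-1}\|^2+2R\lambda_n\|x^n-x^{n-1}\|,$$

which is summable. By (1.4) and (3.9), there is therefore a nonnegative $e\in L^1(0,\infty)$ such that

$$\langle\dot x(t)+c,x(t)-u\rangle\le e(t),\qquad(u,c)\in\mathcal G,\quad t\notin\{s_n\}.\tag{3.10}$$

Fix $L>0$ and put

$$m(h)=\frac1L\int_h^{h+L}x(\tau)\,d\tau,\qquad V(h)=\frac1L\int_h^{h+L}\|x(\tau)-m(h)\|^2d\tau.$$

Choose $h$ so that $V(h)+2\int_h^\infty e\le\liminf_{t\to\infty}V(t)+1/L$. Let $u_0=J_C^1m(h)$ and $c_0=m(h)-u_0$. Since $\|m(h)\|\le R$ and $\langle c_0,u_0\rangle\ge0$, we have $(u_0,c_0)\in\mathcal G$. Integrating (3.10) over $[h,h+L]$ gives

$$\|m(h)-u_0\|^2=\langle c_0,m(h)-u_0\rangle\le M/L,$$

with $M$ independent of $L$ and $h$.

Let $u(t)$ be given by Lemma 2.3. Then $(u(t),-\dot u(t))\in\mathcal G$ almost everywhere, so (3.10) implies

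$$\|x(\tau+t)-u(t)\|^2\le\|x(\tau)-u_0\|^2+2\int_\tau^\infty e.$$

Averaging over $\tau\in[h,h+L]$, we obtain

$$\|m(h+t)-u(t)\|^2+V(h+t)\le\frac ML+V(h)+2\int_h^\infty e.$$

Hence $\limsup_t\|m(h+t)-u(t)\|^2\le(M+1)/L$. Since $\{x^n\}$ is bounded and $x^n-x^{n-1}\to0$, we also have $z^n-s_n^{-1}\int_0^{s_n}m(h+t)\,dt\to0$. If $\bar u$ is the norm limit of the means of $u$, it follows that

$$\limsup_{n\to\infty}\|z^n-\bar u\|^2\le(M+1)/L.$$

As $L$ is arbitrary, $\{z^n\}$ is a Cauchy sequence. Its limit lies in $S$ by Theorem 3.1. □

## 4. Sharpness of the Conditions

We begin with square summable indices, on which no regularity is imposed. As in [11, 13], we move a vector through infinitely many orthogonal directions by projections at small angles. Here the projections are produced by the resolvents of a single operator, built by a dilation of Naimark type. Square summability is what allows each projection to be switched off after use.

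**Lemma 4.1.** *Let $\{\lambda_n\}\in\ell^2\setminus\ell^1$. There are a Hilbert space $H$, a skew-adjoint operator $A_0$, a closed subspace $E$ and a unit vector $x^0\in E$ such that the sequences*

$$y^n=J_{A_0}^{\lambda_n}x^{n-1},\qquad x^n=P_Ey^n,\qquad c^n=(x^{n-1}-x^n)/\lambda_n$$

*have the following properties:*

(a) *$x^n\rightharpoonup0$, $\|x^n\|\ge1/2$ and $z^n-x^n\to0$;*

(b) *$c^n\to0$;*

(c) *if $\{t_n\}\in\ell^1$ and $\sum t_ny^n\in E$, then $\sum t_n(x^n+c^n)=0$.*

*Proof.* Let $X=\ell^2$, with basis $e_1,e_2,\dots$. Divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^{k+3}$ equal arcs, and list all endpoints in order as $p_0=e_1,p_1,\dots$. Then $p_j\rightharpoonup0$. The angles $\sigma_j$ between $p_{j-1}$ and $p_j$ satisfy $\sum\sigma_j^2=\pi^2/32$, so $\prod\cos\sigma_j\ge3/4$. Let $P_j$ be the projection onto $\mathbb Rp_j$, and let $Q_j=I-P_j$.

Consider the probability measure $d\nu=\frac2\pi(1+\omega^2)^{-1}d\omega$ on $[0,\infty)$, and put

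$$\varphi_\beta(\lambda)=\int_0^\beta\frac{\lambda^2\omega^2}{1+\lambda^2\omega^2}\,d\nu(\omega).$$

Then

$$\varphi_\beta(\lambda)\le\beta\lambda^2,\qquad\varphi_\beta(\lambda)\uparrow\frac\lambda{1+\lambda}\quad(\beta\to\infty).\tag{4.1}$$

Let $\delta_j=2^{-j}/12$ and $N_0=0$. For $j\ge1$ we choose $\kappa_j\in(0,2^{-j}]$, $\beta_j>0$ and $N_j>N_{j-1}$ so that the numbers $\theta_{jn}=\kappa_j\varphi_{\beta_j}(\lambda_n)$ satisfy

$$\sum_{n\le N_{j-1}}\theta_{jn}\le\delta_j,\qquad\sum_{N_{j-1}<n\le N_j}\theta_{jn}>\log\frac1{\delta_j},\qquad\sum_{n>N_j}\theta_{jn}\le\delta_j,\tag{4.2}$$

and so that $s_{N_j}\ge js_{N_{j-1}}$. First take $\kappa_j$ with $\kappa_js_{N_{j-1}}\le\delta_j$. Next, since $\{\lambda_n\}\notin\ell^1$, (4.1) allows us to take $\beta_j$ with $\sum_{n>N_{j-1}}\theta_{jn}>\log(1/\delta_j)$. This series converges because $\{\lambda_n\}\in\ell^2$, so every large $N_j$ will do.

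Let $X_{\mathbb C}$ be the complexification of $X$, and regard

$$H=X\oplus\bigoplus_{j\ge1}L^2([0,\beta_j],\kappa_j\nu;X_{\mathbb C})$$

as a real Hilbert space. Let $A_0$, on its maximal domain, be zero on $X$ and multiplication by $\mathrm i\omega$ on the other summands. Define an isometry $U:X\to H$ by

$$U\xi=(R_0\xi,Q_1\xi,Q_2\xi,\dots),\qquad R_0=\Big(I-\sum_j\kappa_j\nu([0,\beta_j])Q_j\Big)^{1/2},$$

where each $Q_j\xi$ is viewed as a constant function. Take $E=UX$ and $x^0=Up_0$. Since $P_E=UU^*$ and $\mathrm{Re}\,(1+\mathrm i\lambda\omega)^{-1}=(1+\lambda^2\omega^2)^{-1}$, we have $x^n=U\xi^n$, where

$$\xi^n=T_n\xi^{n-1},\qquad T_n=U^*J_{A_0}^{\lambda_n}U=I-\sum_j\theta_{jn}Q_j.$$

(a) Call $N_{j-1}<n\le N_j$ the $j$th block, and put

$$r_j=\delta_j+\sum_{N_{j-1}<n\le N_j}\ \sum_{l\ne j}\theta_{ln}.$$

By (4.2), $\sum r_j\le3\sum\delta_j=1/4$. In the $j$th block, replacing each contraction $T_n$ by $I-\theta_{jn}Q_j$ changes any partial product by at most $r_j-\delta_j$. The new products have the form $P_j+cQ_j$ with $0\le c\le1$, and $c\le\delta_j$ for the whole block. Thus

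$$\|\xi^{N_j}-P_j\xi^{N_{j-1}}\|\le r_j,\tag{4.3}$$

and, for $n$ in the $j$th block with $j\ge2$,

$$\|\xi^n-\xi^{N_{j-1}}\|\le r_j+\|Q_j\xi^{N_{j-1}}\|\le r_j+r_{j-1}+\sigma_j.\tag{4.4}$$

These estimates give $\xi^n\rightharpoonup0$. By (4.3), $\|\xi^{N_j}\|\ge\|P_j\cdots P_1p_0\|-1/4\ge1/2$, and $\|\xi^n\|$ is nonincreasing. For $n$ in the $j$th block, the indices $k\le N_{j-2}$ have total weight at most $1/(j-1)$ in $z^n$. Hence (4.4) also gives $z^n-x^n\to0$.

(b) By (4.1), $\|c^n\|\le\sum_j\kappa_j\min\{1,\beta_j\lambda_n\}\to0$.

(c) The hypothesis implies that, for each $j$, the function

$$\omega\mapsto\sum_n\frac{t_nQ_j\xi^{n-1}}{1+\mathrm i\lambda_n\omega}$$

is constant on $[0,\beta_j]$. It is meromorphic on $\mathbb C$ because $\lambda_n\to0$, so all its residues vanish. Since $\ker Q_1\cap\ker Q_2=\{0\}$, we get $\sum_{n:\lambda_n=\lambda}t_n\xi^{n-1}=0$ for every $\lambda>0$. Now $x^n+c^n$ is the image of $\xi^{n-1}$ under a linear map that depends only on $\lambda_n$. Grouping the terms of the absolutely convergent series $\sum t_n(x^n+c^n)$ proves (c). □

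By Theorem 3.4(ii), the sum $A_0+N_E$ cannot be maximal. We now make the sum maximal without changing the iterates.

**Theorem 4.2.** *Let $\{\lambda_n\}\in\ell^2\setminus\ell^1$. There are a Hilbert space $H$, a closed subspace $E$, an odd maximal monotone operator $A$ and a unit vector $x^0$ such that, with $B=N_E$,*

$$A+B=I+N_E,$$

*and, for every choice of $\{\mu_n\}$, one has $z^n\rightharpoonup0$ and $\liminf\|z^n\|\ge1/2$.*

*Proof.* Use the objects of Lemma 4.1. Put $a^n=A_0y^n$ and $h^n=y^n-x^n\in E^\perp$. Then $P_Ea^n=c^n$ and $\|h^n\|^2\le\|x^{n-1}\|^2-\|x^n\|^2\to0$.

Fix $u\in E\setminus\{0\}$. By (a) and (b), the sequence $\{\langle u,x^n+c^n\rangle\}$ belongs to the space $c_0$ of null sequences. Consider the subspace of $c_0$ formed by the sequences $\{\langle w,h^n\rangle\}$ with $w\in E^\perp$. If $\{t_n\}\in\ell^1$ annihilates this subspace, then $\sum t_nh^n=0$, so $\sum t_ny^n\in E$. By (c), $\{t_n\}$ annihilates $\{\langle u,x^n+c^n\rangle\}$ too. By the Hahn-Banach theorem, the latter sequence lies in the closure of the subspace. Hence there is $w(u)\in E^\perp$ with

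$$|\langle u,x^n+c^n\rangle+\langle w(u),h^n\rangle|\le\|u\|^2\quad\text{for all }n.\tag{4.5}$$

Put $w(0)=0$ and

$$\Gamma=\{\pm(y^n,a^n):n\ge1\}\cup\{\pm(u,u+w(u)):u\in E\}.$$

The first set is monotone because it lies in $\mathrm{gph}(A_0)$, and the second because it lies in $\mathrm{gph}(I+N_E)$. For mixed pairs, $\langle a^n,y^n\rangle=0$ and (4.5) give

$$\langle u\pm y^n,u+w(u)\pm a^n\rangle=\|u\|^2\pm\big(\langle u,x^n+c^n\rangle+\langle w(u),h^n\rangle\big)\ge0.$$

By Lemma 2.2, $\Gamma$ has an odd maximal monotone extension $A$. The monotone operator $A+N_E$ extends the maximal monotone operator $I+N_E$, so the two are equal. Finally, $x^{n-1}=y^n+\lambda_na^n$ shows that $J_A^{\lambda_n}x^{n-1}=y^n$. The iterates are thus those of Lemma 4.1, and (a) completes the proof. □

In particular, strong monotonicity of $B$ in [1, Theorem 3.5] cannot be replaced by that of $A+B$.

We turn to failure caused by the difference of the indices.

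**Lemma 4.3.** *Assume (1.6). Let $A$ and $B$ be bounded linear monotone operators, let $C=A+B$, and write $[u]=\max\{\|KK'u\|:K,K'\in\{B,C\}\}$. Suppose that $u(n)\rightharpoonup0$, that the averages (1.3) of $\{u(n+1)\}$ do not tend to $0$ in norm, and that*

$$\sum_n\Big(\|u(n+1)-u(n)+n^{-\alpha}(C+n^{-\gamma}B)u(n)\|+n^{-2\alpha}[u(n)]\Big)<\infty.\tag{4.6}$$

*Then $\{z^n\}$ fails to converge in norm for some $x^0$.*

*Proof.* We have the identity

$$J_B^\mu J_A^\lambda=I-\lambda A-\mu B+J_B^\mu\big(\mu^2B^2+\lambda\mu BA+\lambda^2J_A^\lambda A^2\big).$$

Together with (4.6), it shows that $\sum\|u(n+1)-J_B^{\mu_n}J_A^{\lambda_n}u(n)\|<\infty$. Let $\bar u^n$ be the averages in the statement, and let $3\delta=\limsup\|\bar u^n\|>0$. Choose $N$ so that the sum over $n>N$ is at most $\delta$. The resolvents are surjective, so we may choose $x^0$ with $x^N=u(N+1)$. By nonexpansiveness, $\|x^n-u(n+1)\|\le\delta$ for $n\ge N$, whence $\limsup\|z^n-\bar u^n\|\le\delta$. If $z^n\to z$, then $\bar u^n\rightharpoonup0$ gives $\|z\|\le\delta$. This leads to $\limsup\|\bar u^n\|\le2\delta$, a contradiction. □

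The first construction below is modeled on adiabatic transfer along a moving null vector [6], with the first order corrector familiar from the adiabatic theorem [12].

**Theorem 4.4.** *Assume (1.6), with either $\alpha\le1/2$ and $\gamma<1/2$, or $\alpha=\gamma=1/2$. Then there are compact linear monotone operators $A,B$ and a point $x^0$ for which $\{z^n\}$ does not converge in norm. In the first case $A$ and $B$ can be taken skew-adjoint.*

*Proof.* In both cases we define $B$ and $C$, set $A=C-B$, and apply Lemma 4.3.

*Case 1: $\alpha\le1/2$ and $\gamma<1/2$.* Choose $\theta>0$ with $1/2<\alpha+\gamma\theta<1-\gamma$, and put $\sigma=1-\alpha-\gamma-\gamma\theta>0$. On $\ell^2$, indexed by $k\ge0$, let

$$(K_0p)_k=-e^{-(\theta+1)k-1/2}p_k,\qquad(K_1p)_k=e^{-\theta k}p_{k+1}.$$

On $H=\ell^2\oplus\ell^2$ define the compact skew-adjoint operators

$$C(p,q)=(-K_0^*q,K_0p),\qquad B(p,q)=(-K_1^*q,K_1p).$$

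For $r\ge0$ put $K(r)=K_0+e^{-r}K_1$. Let $p(r)$ be the unit vector with coordinates $p_k=Z(r)^{-1}e^{-(k-r)^2/2}$, where $Z(r)>0$. Since $p_{k+1}=e^{r-k-1/2}p_k$, we have $K(r)p(r)=0$. With primes denoting derivatives in $r$, define

$$F_k=-\sum_{j\le k}p_jp_j'=\sum_{j>k}p_jp_j',\qquad q_k=\frac{e^{r+\theta k}F_k}{p_{k+1}}.$$

Then, with $F_{-1}=0$,

$$(K(r)^*q)_k=\frac{F_{k-1}-F_k}{p_k}=p_k'.\tag{4.7}$$

The functions $Z,1/Z,Z',Z''$ are bounded on $[0,\infty)$. Using the first formula for $F_k$ when $k\le r$ and the second when $k>r$, we get

$$|F_k|+|F_k'|\le M(1+|k-r|)^2e^{-(k-r)^2}.$$

It follows that

$$|p_k|+|p_k'|+|p_k''|+e^{-(1+\theta)r}(|q_k|+|q_k'|)\le Me^{-(k-r)^2/3}.\tag{4.8}$$

For $t\ge1$ put $r=\gamma\log t$ and $u(t)=(p(r),\gamma t^{\alpha-1}q(r))$. By (4.7),

$$t^{-\alpha}(C+t^{-\gamma}B)u(t)=\Big(-\frac d{dt}p(\gamma\log t),\,0\Big).$$

By (4.8), the first component of $u$ has second derivative $O(t^{-2})$. The second component is $O(t^{-\sigma})$ and has derivative $O(t^{-1-\sigma})$. The first term in (4.6) is therefore $O(n^{-2}+n^{-1-\sigma})$.

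The $k$th coordinates of both components of $u(t)$ are $O(e^{-(k-r)^2/3})$. The operators $B$ and $C$ link only indices differing by at most one, with entries $O(e^{-\theta k})$. Hence $[u(t)]\le Me^{-2\theta r}=Mt^{-2\gamma\theta}$, and (4.6) holds because $2\alpha+2\gamma\theta>1$.

Clearly $u(t)\rightharpoonup0$. All coordinates of $p(\gamma\log t)$ are positive, and the one with index $\lfloor\gamma\log n\rfloor$ is bounded below by a positive constant for $n/2\le t\le n+1$. The corresponding terms carry at least a fixed fraction of the weight $s_n$. Thus the averages do not tend to $0$.

*Case 2: $\alpha=\gamma=1/2$.* For $k\ge0$ put

$$N_k=2^{2^{k^2}},\qquad\beta_k=\frac\pi{2\log(N_{k+1}/N_k)},\qquad c_k=\Big(\frac{\beta_k}{N_{k+1}}\Big)^{1/2}.$$

The sequences $\{\beta_k\}$ and $\{c_k\}$ decrease, $c_k\le\beta_k$, and $\beta_k$ is comparable to $2^{-(k+1)^2}$. On $\ell^2$ define the compact operators

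$$Ce_k=c_ke_k,\qquad Be_k=\beta_{k-1}e_{k-1}-\beta_ke_{k+1}\quad(\beta_{-1}=0).$$

Here $C$ is positive and $B$ is skew-adjoint, so $A$ is monotone. Let $u(t)=0$ for $t<N_3$. For $k\ge3$ and $N_k\le t<N_{k+1}$ put

$$u(t)=\cos\phi\,e_k+\sin\phi\,e_{k+1}-\chi\cos\phi\,e_{k-1},$$

where $\phi=\beta_k\log(t/N_k)$ and $\chi=(\beta_{k-1}N_k/t)^{1/2}$. Since $\dot\phi=\beta_k/t$ and $t^{-1/2}c_{k-1}\chi=\beta_{k-1}/t$, the leading terms in the directions $e_{k-1},e_k,e_{k+1}$ cancel, leaving

$$\|\dot u+t^{-1/2}Cu+t^{-1}Bu\|\le M\Big(\frac{\beta_{k+1}}t+\frac\chi t+\frac{c_k}{\sqrt t}\Big).$$

Moreover, $\|\ddot u\|\le Mt^{-2}$ and $[u]\le M\beta_{k-3}^2$ on this interval, and $u$ has a jump of size $\sqrt{\beta_k}$ at $N_{k+1}$. The terms of (4.6) with $N_k\le n<N_{k+1}$ therefore add up to at most

$$M\Big(\frac{\beta_{k+1}}{\beta_k}+\sqrt{\beta_{k-1}}+\frac1{N_k}+\frac{\beta_{k-3}^2}{\beta_k}\Big),$$

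which is summable in $k$. Finally, $u(t)\rightharpoonup0$, $\|u(t)\|\to1$, and $\sup_{\delta t\le\tau\le t}\|u(\tau)-u(t)\|\to0$ for each $\delta\in(0,1)$. Hence the norms of the averages tend to $1$. □

Combining the results gives the characterization announced in the Introduction.

**Corollary 4.5.** *Suppose that $\{\lambda_n\}\notin\ell^1$ and that one of the following holds:*

(i) *$\{\lambda_n\}$ is nonincreasing and regularly varying, $\{\mu_n/\lambda_n\}$ is monotone, and $\{\lambda_n-\mu_n\}\in\ell^1$;*

(ii) *the indices are given by (1.6).*

*Then the following are equivalent, where $H$ and $x^0$ are arbitrary:*

(a) *condition (1.5) holds;*

(b) *$\{x^n\}$ converges in norm for all odd maximal monotone $A$ and $B$;*

(c) *$\{z^n\}$ converges in norm for all odd maximal monotone $A$ and $B$ with maximal monotone sum.*

*In case (i), condition (1.5) means $\{\lambda_n\}\notin\ell^2$. In case (ii), it means $\alpha\le1/2\le\gamma$ and $(\alpha,\gamma)\ne(1/2,1/2)$.*

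*Proof.* In case (i), $D_n$ converges, and $\sum\lambda_n|\rho_n-1|<\infty$ forces the monotone sequence $\{\rho_n\}$ to have limit $1$. In case (ii), $D_n$ is asymptotic to a positive multiple of $n^{1-\alpha-\gamma}$, $\log n$ or $1$, according as $\alpha+\gamma$ is less than, equal to or greater than $1$. This gives the stated forms of (1.5) and verifies hypotheses (i) and (ii) of Theorem 3.3. Thus (a) implies (b), which clearly implies (c). If (a) fails, then either $\{\lambda_n\}\in\ell^2$ and Theorem 4.2 applies, or the indices are those of Theorem 4.4. In both cases (c) fails. □

We have not determined whether (1.5) is necessary for every pair of sequences satisfying hypotheses (i) and (ii) of Theorem 3.3.
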